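# A SHORT PROOF OF THE ACCELERATION THEOREM FOR THE MODIFIED HENRICI TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rhanizar proved that a modified Henrici transformation accelerates the optimal step gradient method for a strongly convex $C^2$ function on $\mathbb{R}^p$, provided that the Gram determinant of $p$ successive normalized gradients stays away from zero. We give a short proof under the same assumptions. Each component of the relative error is a quotient of two determinants. The Gram condition keeps the denominator away from zero, and the numerator tends to zero by a rank count.

*2020 Mathematics Subject Classification*: Primary 65B05; Secondary 65K05.
*Key words and phrases*: Henrici's transformation, gradient method, Schur's formula.

## 1. Introduction

A slowly converging vector sequence can often be improved by extrapolating from a few consecutive terms; see [2, 6] for surveys. Henrici's transformation [5, 9], a vector form of Aitken's $\Delta^2$-process, is one way of doing so. Rhanizar [8] adapted it to unconstrained minimization and proved an acceleration theorem. The purpose of this note is to simplify the proof of that theorem.

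We write $\langle\ ,\ \rangle$ for the inner product of $\mathbb{R}^p$, and $\|\cdot\|$ for both the Euclidean norm and the induced matrix norm. Vectors are columns, and $a^t$ is the transpose of $a$. The symbols $o$ and $O$ refer to $n\to\infty$.

Given a smooth convex function $f:\mathbb{R}^p\to\mathbb{R}$, we look for a point $x^*$ with

$$f(x^*)=\min_{x\in\mathbb{R}^p}f(x). \tag{1.1}$$

Starting from any $x_0$, the optimal step gradient method produces the iterates

$$x_{n+1}=x_n-\lambda_n\nabla f(x_n), \tag{1.2}$$

where $\lambda_n$ is chosen so that

$$f(x_{n+1})=\min_{\lambda\in\mathbb{R}}f(x_n-\lambda\nabla f(x_n)). \tag{1.3}$$

In the notation of [8], form the $p\times p$ matrices

$$\begin{aligned}
\Delta X_n&=(x_{n+1}-x_n,\ \ldots,\ x_{n+p}-x_{n+p-1}),\\
\Delta F'(x_n)&=(\nabla f(x_{n+1})-\nabla f(x_n),\ \ldots,\ \nabla f(x_{n+p})-\nabla f(x_{n+p-1})).
\end{aligned}$$

When the second one is invertible, the *modified Henrici transformation* is

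$$h'_n=x_n-\Delta X_n(\Delta F'(x_n))^{-1}\nabla f(x_n). \tag{1.4}$$

This is also one step of Wolfe's secant method [12] for the equation $\nabla f=0$.

The proof in [8] that $(h'_n)$ converges faster than $(x_n)$ goes through three stages before it reaches the error:

(a) it bounds the coordinates of unit vectors in the basis of normalized steps;

(b) it deduces that $\Delta F'(x_n)\Delta X_n^{-1}$ tends to the Hessian $\nabla^2f(x^*)$;

(c) it inverts this matrix, with a uniform bound, by a perturbation lemma.

The simplest earlier argument known to us is the standard one for secant methods. It is more concise, but follows the same route; see [7, Chapter 11], and [3, Lemma 4] for a version of (a) and (b). Our proof omits all three stages. It does not form an approximate Hessian or estimate the norm of any inverse. The hypothesis is a lower bound for a determinant, and we apply it directly to the denominator of the error.

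The tools are classical. Writing an extrapolated vector as a quotient of determinants is standard [9], [2, Remark 1], and Sidi [10], among others, rescales such determinants to find their asymptotic behaviour. Determinant conditions for secant methods go back to Bittner [1] and Tornheim [11]. We have not been able to consult the texts of [1, 9, 11], and we claim no priority for the use of determinants. Our contribution is to reduce the theorem of [8] to a rank count by normalizing the columns.

Section 2 contains the proof and two further consequences of the same computation. Section 3 gives three examples.

## 2. Convergence acceleration results

We first compare $h'_n$ with $x_n$, then with $x_{n+p}$, and finally estimate the gain. When the gradients involved are nonzero, we put

$$G_n=\det\left(\left\langle\frac{\nabla f(x_{n+i})}{\|\nabla f(x_{n+i})\|},\frac{\nabla f(x_{n+j})}{\|\nabla f(x_{n+j})\|}\right\rangle\right)_{0\le i,j\le p-1}.$$

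As in [8], a hypothesis on $G_n$ presupposes that $G_n$ is defined, so in particular that $x_n\ne x^*$.

**2.1.** *Acceleration of $x_n$.* The main result of [8] is its Theorem 2.1, which reads as follows.

**THEOREM 2.1.** *Assume that $f\in C^2(\mathbb{R}^p)$ and that, for some $m>0$,*

$$\langle\nabla^2f(x)y,y\rangle\ge m\|y\|^2\qquad\text{for all }x,y\in\mathbb{R}^p. \tag{2.1}$$

*Assume also that, for some $\varepsilon>0$ and some $N$, the iterates (1.2)–(1.3) satisfy*

$$G_n\ge\varepsilon\qquad\text{for all }n\ge N. \tag{2.2}$$

*Then*

(1) *$h'_n$ exists for all large $n$;*

(2) *$\|h'_n-x^*\|/\|x_n-x^*\|\to0$.*

We need the convergence of the gradient method, which [8] quotes from the literature. To be self-contained we include the classical argument, which goes back to Curry [4].

**LEMMA 2.1.** *If $f\in C^2(\mathbb{R}^p)$ satisfies (2.1), then $x_n\to x^*$, and $x_{n+1}\ne x_n$ whenever $x_n\ne x^*$.*

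*Proof.* By (2.1), $f$ is strictly convex with compact sublevel sets. So the minima in (1.1) and (1.3) are attained, and $x^*$ is the only zero of $\nabla f$. Thus every $x\neq x^*$ satisfies $f(x-\lambda\nabla f(x))<f(x)$ for some $\lambda$, which gives the second assertion.

Since $f(x_n)$ is nonincreasing, $(x_n)$ is bounded, and each of its cluster points $x$ satisfies

$$f(x)\le f(x_{n+1})\le f(x_n-\lambda\nabla f(x_n))\qquad\text{for all }n\text{ and }\lambda.$$

Letting $x_n\to x$ along a subsequence gives $f(x)\le f(x-\lambda\nabla f(x))$ for all $\lambda$. Hence $x=x^*$. ∎

We also use Schur's formula: for a scalar $\alpha$, vectors $b,v$ and an invertible matrix $V$,

$$\begin{vmatrix}\alpha&b^t\\ v&V\end{vmatrix}=(\alpha-b^tV^{-1}v)\det V. \tag{2.3}$$

To check it, subtract from the first column the combination of the other columns with coefficient vector $V^{-1}v$.

*Proof of Theorem 2.1.* Put $H=\nabla^2f(x^*)$ and consider the two $p\times(p+1)$ matrices

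$$(x_n-x^*,\ \Delta X_n)\qquad\text{and}\qquad(\nabla f(x_n),\ \Delta F'(x_n)). \tag{2.4}$$

Since $\nabla f(x^*)=0$, corresponding columns have the form $y-z$ and $\nabla f(y)-\nabla f(z)$. By Lemma 2.1, the points $y$ and $z$ are distinct and tend to $x^*$. As $\nabla^2 f$ is continuous,

$$\nabla f(y)-\nabla f(z)=\int_0^1\nabla^2f(z+t(y-z))(y-z)\,dt=H(y-z)+o(\|y-z\|). \tag{2.5}$$

Divide each such pair of columns by $\|y-z\|$, and call the resulting matrices $(u_n,U_n)$ and $(v_n,V_n)$. The first has unit columns, and

$$(v_n,V_n)=H(u_n,U_n)+o(1). \tag{2.6}$$

All entries are bounded, so dropping this $o(1)$ inside a determinant changes its value by $o(1)$.

(1) By (1.2), the columns of $U_n$ are the normalized gradients up to sign. Hence $(\det U_n)^2=G_n\ge\varepsilon$. Since $\det H>0$, the quantity

$$\det V_n=\det H\,\det U_n+o(1) \tag{2.7}$$

stays away from zero for large $n$. For these $n$, the matrix $V_n$ is invertible, and therefore so is $\Delta F'(x_n)$.

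(2) The column scalings cancel in the product $\Delta X_n(\Delta F'(x_n))^{-1}=U_nV_n^{-1}$. So (1.4) gives

$$w_n:=\frac{h'_n-x^*}{\|x_n-x^*\|}=u_n-U_nV_n^{-1}v_n.$$

For any fixed $a\in\mathbb{R}^p$, (2.3) and (2.6) yield

$$(a^tw_n)\det V_n=\begin{vmatrix}a^tu_n&a^tU_n\\ v_n&V_n\end{vmatrix}=\begin{vmatrix}a^tu_n&a^tU_n\\ Hu_n&HU_n\end{vmatrix}+o(1). \tag{2.8}$$

The last determinant is zero, because its $p+1$ rows are linear combinations of the $p$ rows of $(u_n,U_n)$. Since $\det V_n$ stays away from zero, $a^tw_n\to0$ for every $a$. Thus $w_n\to0$. ∎

**2.2.** *Acceleration of $x_{n+p}$.* The same argument compares $h'_n$ with every iterate used to compute it. This recovers Theorem 2.3 and Remark 2.3 of [8].

**THEOREM 2.2.** *If $f\in C^2(\mathbb{R}^p)$ and (2.1), (2.2) hold, then*

$$\frac{\|h'_n-x^*\|}{\|x_{n+k}-x^*\|}\to0\qquad\text{for }k=0,1,\ldots,p.$$

*Proof.* Let $s\in\mathbb{R}^p$ have its first $k$ entries equal to $1$ and the others equal to $0$. Then $x_{n+k}-x_n=\Delta X_ns$ and $\nabla f(x_{n+k})-\nabla f(x_n)=\Delta F'(x_n)s$. Hence, as observed in [8, Remark 2.2],

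$$h'_n=x_{n+k}-\Delta X_n(\Delta F'(x_n))^{-1}\nabla f(x_{n+k}).$$

Take $x_{n+k}-x^*$ and $\nabla f(x_{n+k})$ as the first columns in (2.4). The preceding proof then applies unchanged to $w_n=(h'_n-x^*)/\|x_{n+k}-x^*\|$. ∎

**2.3.** *Rate of acceleration.* Keeping track of the remainders gives an estimate of the kind familiar for secant methods. Let $\omega_n$ be the maximum of $\|\nabla^2f(x)-H\|$ on the convex hull of $x^*,x_n,\ldots,x_{n+p}$. Under (2.1), Lemma 2.1 gives $\omega_n\to0$, so (2.2) implies the condition on $G_n$ below.

**THEOREM 2.3.** *Let $f\in C^2(\mathbb{R}^p)$ satisfy (2.1). Assume that $G_n>0$ for large $n$ and that $\omega_n/\sqrt{G_n}\to0$. Then, for all large $n$, the vector $h'_n$ exists and*

$$\|h'_n-x^*\|\le C\,\frac{\omega_n}{\sqrt{G_n}}\ \min_{0\le k\le p}\|x_{n+k}-x^*\|,$$

*where $C$ depends only on $p$ and $H=\nabla^2 f(x^*)$.*

*Proof.* Fix $k$, choose the first columns as in the proof of Theorem 2.2, and take $n$ so large that $\omega_n\le1$. The remainder in (2.5) has norm at most $\omega_n\|y-z\|$. A determinant is a Lipschitz function of its entries on bounded sets. So for $\|a\|=1$ the remainders in (2.7) and (2.8) are at most $K\omega_n$ in absolute value, where $K$ depends only on $p$ and $H$.

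For large $n$, (2.7) now gives $|\det V_n|\ge\frac12\sqrt{G_n}\det H>0$, so $h'_n$ exists. Taking the supremum over unit vectors $a$ in (2.8) gives

$$\|w_n\|\le\frac{2K}{\det H}\cdot\frac{\omega_n}{\sqrt{G_n}}.\qquad∎$$

## 3. Examples

The following examples illustrate the assumptions. None requires machine computation.

**EXAMPLE 1.** Let $p=2$, let $f\in C^2(\mathbb{R}^2)$ satisfy (2.1), and suppose that no iterate equals $x^*$. By (1.3), consecutive gradients are orthogonal, so $G_n=1$, as noted in [8]. If $\nabla^2f$ is also Lipschitz near $x^*$, then Theorem 2.3 gives

$$\|h'_n-x^*\|=O\Big(\max_{0\le k\le2}\|x_{n+k}-x^*\|\cdot\min_{0\le k\le2}\|x_{n+k}-x^*\|\Big).$$

**EXAMPLE 2.** Take $f(\xi,\eta)=\frac12\xi^2+\frac92\eta^2$ and $x_0=(9,1)^t$, the first test problem of [8]. Then $x_n=(4/5)^n(9,(-1)^n)^t$ and $G_n=1$. The Hessian is constant, so the remainders in (2.5)–(2.8) vanish and $h'_n=x^*=0$ for every $n$. This agrees with the error of order $10^{-16}$ reported in [8, Table 1] after one iteration.

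**EXAMPLE 3.** Take $f(\xi,\eta,\zeta)=\frac12\xi^2+\frac92\eta^2+\frac12\zeta^2$ and $x_0=(9,1,0)^t$. Condition (2.1) holds, and the iterates are those of Example 2, placed in the plane $\zeta=0$. Thus $G_n=0$, the last row of $\Delta F'(x_n)$ is zero, and $h'_n$ is never defined. Condition (2.2) therefore cannot simply be deleted from Theorem 2.1.

## References

[1] L. Bittner, *Eine Verallgemeinerung des Sekantenverfahrens (regula falsi) zur näherungsweisen Berechnung der Nullstellen eines nichtlinearen Gleichungssystems*, Wiss. Z. Techn. Hochsch. Dresden 9 (1959), 325–329.

[2] C. Brezinski, S. Cipolla, M. Redivo-Zaglia and Y. Saad, *Shanks and Anderson-type acceleration techniques for systems of nonlinear equations*, arXiv:2007.05716.

[3] O. Burdakov and A. Kamandi, *Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations*, arXiv:1712.01142.

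[4] H. B. Curry, *The method of steepest descent for non-linear minimization problems*, Quart. Appl. Math. 2 (1944), 258–261.

[5] P. Henrici, *Elements of Numerical Analysis*, Wiley, New York, 1964.

[6] K. Jbilou, *A survey of scalar and vector extrapolation*, arXiv:2602.01301.

[7] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[8] B. Rhanizar, *On Henrici's transformation in optimization*, Appl. Math. (Warsaw) 27 (2000), 127–141.

[9] H. Sadok, *About Henrici's transformation for accelerating vector sequences*, J. Comput. Appl. Math. 29 (1990), 101–110.

[10] A. Sidi, *On a vectorized version of a generalized Richardson extrapolation process*, arXiv:1605.02630.

[11] L. Tornheim, *Convergence of multipoint iterative methods*, J. Assoc. Comput. Mach. 11 (1964), 210–220.

[12] P. Wolfe, *The secant method for simultaneous nonlinear equations*, Comm. ACM 2 (1959), no. 12, 12–13.
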